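# A Population Lower Bound for Cost-Oblivious Taxes in Linearly Solvable Road Traffic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-population tax of Tanaka, Nekouei and Johansson makes the solution of a linearly solvable Markov decision process an approximate Nash equilibrium of a road traffic game, without using the travel costs. We ask how well any tax can do this while also keeping every exact equilibrium near that solution. We consider open-loop games with $N$ drivers and a common origin, all anonymous taxes that do not depend on the travel costs, and the worst case over those costs. Each of the two errors can be made small with polynomially many drivers. Their sum, however, is at least $\log(1+W/(LN))$, where $W$ counts the detours from a route and $L=100(12+\log W)$. Already with four intersections, $W$ can be exponential in the horizon. On every graph, the population needed for a small total error is $W$ up to a factor polynomial in the graph size and the horizon, and the log-population tax attains this. If only symmetric equilibria count, the answer is $\sqrt W$ up to such a factor, attained by a tax built from the Fejér kernel.

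## I. Introduction

Tanaka, Nekouei and Johansson [1] study drivers who are charged the logarithm of the fraction of traffic making the same turn. They show that the optimal policy of a linearly solvable Markov decision process (MDP) [3] is a mean-field equilibrium (MFE): the gain from deviating vanishes as the number $N$ of drivers grows. Their tax does not involve the travel costs, so one rule serves the Traffic System Operator (TSO) whatever those costs are.

A TSO that relies on this prediction needs two guarantees. The predicted policy should be nearly an equilibrium, and the actual equilibria should be near the predicted policy. In this paper, we determine how many drivers the two guarantees require when the TSO may replace the logarithm by any anonymous, cost-oblivious rule.

### A. Finite populations and tax design: Background

The theorem of [1] concerns the first guarantee and gives no rate. The journal version [2] proves uniqueness of the symmetric equilibrium on parallel routes, and leaves open whether equilibria converge to the MFE.

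The closest lower bound we know is due to Yardim, Goldman and He [4]. They construct a mean-field game whose solution remains exploitable until $N$ is exponential in the horizon. Their example is one fixed game, and it relies on population-dependent dynamics that amplify sampling noise. Here the dynamics are deterministic and decoupled, and the bound must hold however the interaction is designed.

Limits on taxes with restricted information are known for other objectives. Brown and Marden [5] show that network-agnostic taxes create perverse incentives in heterogeneous nonatomic routing. Paccagnan et al. [6] optimize the price of anarchy over local taxes in atomic congestion games.

Several ideas below are borrowed. Two-action games are analyzed through Bernstein polynomials in [7]. Markov's inequality is used for lower bounds in [8]. Replacing a logarithm by a polynomial with an unbiased estimator comes from entropy estimation [9], [10]. Bounding all equilibria by one fixed deviation is the smoothness method [11].

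### B. Contribution of this paper

We assume a common origin and open-loop strategies, and measure errors in the worst case over travel costs. The main contribution is a lower bound on the sum of the two errors, valid for every graph and every anonymous, cost-oblivious tax (Theorem 1). The tax may be arbitrarily large and may depend on the complete routes of all drivers.

We complement it with two constructions. The first is a family of taxes, containing that of [1], which trades one error against the other (Theorem 2). The second reaches total error $O(N^{-2})$ for symmetric equilibria (Theorem 3). On each fixed graph and horizon, the optimal total errors are therefore $\Theta(N^{-1})$ for all equilibria and $\Theta(N^{-2})$ for symmetric ones. In both cases the constant is $W$ up to a polynomial factor (Theorem 4).

## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph in which every intersection has an outgoing link. There are $N\ge2$ players, all starting at an origin $o$. A *route* is a walk $\gamma=(i_0,\dots,i_T)$ with $i_0=o$. We assume that the number $M$ of routes is at least two.

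We regard routes as paths in the time-expanded graph. Its *nodes* $v=(i,t)$ and *arcs* $\ell=(i,j,t)$ are those lying on some route. Let $m\le T|\mathcal E|$ be the number of arcs, $\ell^-$ the tail of $\ell$, and $d_v$ the out-degree of $v$.

**Definition 1.** A route *leaves* a route $\gamma_0$ at time $t$ if the two agree at time $t$ and differ at time $t+1$. It is a *$t$-detour* of $\gamma_0$ if it leaves $\gamma_0$ at time $t$ and at no other time. The *detour number* $W\geq1$ is the largest number of $t$-detours of $\gamma_0$, over all $t$ and $\gamma_0$. We put
$$L=100\,(12+\log W).$$

### A. Strategies and flows

A strategy is a probability distribution on routes, and players randomize independently. This includes the Markov policies of [1]. The equilibria constructed for our lower bounds use only Markov policies.

A *flow* $k$ is a nonnegative combination of routes. We write $k_\ell$ and $k_v$ for the amounts passing through $\ell$ and $v$, and call the total amount its *value*. A flow induces the policy $q_\ell=k_\ell/k_{\ell^-}$, chosen arbitrarily at empty nodes, and the route distribution $\nu_k(\gamma)=\prod_{\ell\in\gamma}q_\ell$.

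Let $K_\ell$ and $K_v$ count the players using $\ell$ and $v$. The *mean flow* of a strategy profile is $p=\mathbb E[K]/N$.

### B. Action costs and the linearly solvable MDP

We measure costs in units of the tax parameter $\alpha$ of [1]. The action cost $C$ and reference policy $R$ of that paper are combined into
$$c_\ell=C_t^{ij}/\alpha-\log R_t^{ij},$$
with the terminal cost included in the last step. Adding a common constant to all arcs has no effect, so we let $c$ range over $\mathbb R^m$. Write
$$c(\gamma)=\sum_{\ell\in\gamma}c_\ell,\qquad Z_c=\sum_\gamma e^{-c(\gamma)},\qquad \mu_c(\gamma)=\frac{e^{-c(\gamma)}}{Z_c}.$$
For a flow $p$ of value one, the objective of the MDP in [1] is the convex function
$$\Phi_c(p)=\sum_\ell p_\ell\Big(c_\ell+\log\frac{p_\ell}{p_{\ell^-}}\Big)=\mathrm{KL}(\nu_p\,\|\,\mu_c)-\log Z_c. \tag{1}$$
Its optimal policy, the MFE of [1], has route distribution $\mu_c$.

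### C. Tax mechanisms

**Definition 2.** A *tax rule* is a real function $\tau(\gamma_n;\gamma_{-n})$ of a player's route and the other $N-1$ routes. It is *anonymous*: the same for all players and symmetric in the other routes. It is *cost-oblivious*: it may depend on $\mathcal G,o,T,N,\alpha,R$, but not on $C$.

Player $n$ minimizes the expectation of $c(\gamma_n)+\tau(\gamma_n;\gamma_{-n})$. The log-population tax is
$$\tau_1=\sum_{\ell\in\gamma_n}\log\frac{K_\ell}{K_{\ell^-}}.$$
A random tax drawn after the routes are chosen is covered by taking its mean. Signals sent to the players beforehand are outside the model.

### D. Solution concepts

**Definition 3.** The *exploitability* $\epsilon(\tau)$ is the supremum, over $c$, of the largest gain from a unilateral deviation when all players use $\mu_c$.

**Definition 4.** The *equilibrium error* $\Delta(\tau)$ is the supremum of $\mathrm{KL}(\nu_p\|\mu_c)$ over $c$ and over the mean flows $p$ of Nash equilibria. The same supremum over symmetric Nash equilibria is $\Delta^{\rm s}(\tau)$.

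By (1), the equilibrium error is the amount by which equilibrium traffic can miss the optimal value of the MDP. It is defined through the mean flow, so it does not count sampling noise.

## III. An Auxiliary Polynomial Problem

In this section, we show that a polynomial of degree $d$ cannot follow the logarithm much below the scale $d^{-2}$. We use Markov's inequality [12]: a real polynomial $V$ of degree at most $d$ satisfies
$$\max_{[0,1]}|V'|\le d^2\Big(\max_{[0,1]}V-\min_{[0,1]}V\Big). \tag{2}$$
We also use
$$L>81\log(320WL). \tag{3}$$
Indeed, with $z=12+\log W\ge12$, we have $\log(320WL)\le z-1.6+\log z\le1.1z$.

For $d\ge2$, the Fejér kernel defines a polynomial $F_d$ of degree $d-1$, with $F_d(0)=1$, through
$$F_d(\sin^2\varphi)=\frac{\sin^2(d\varphi)}{d^2\sin^2\varphi}.$$

**Lemma 1.** For $y\in[0,1]$,
$$\max\{0,\,1-d^2y/3\}\le F_d(y)\le\frac1{1+d^2y/4}.$$

*Proof.* Clearly $F_d\ge0$. If $y\ge4/d^2$, then $1-d^2y/3<0$ and $F_d(y)\le1/(d^2y)\le 1/(1+d^2y/4)$.

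For $y<4/d^2$, use the factorization $F_d(y)=\prod_{j=1}^{d-1}(1-y/y_j)$, where $y_j=\sin^2(j\pi/d)\ge4/d^2$. Expansion at $\varphi=0$ gives $\sum_j1/y_j=(d^2-1)/3$, which lies in $[d^2/4,d^2/3]$. All factors lie in $[0,1]$. Hence $1-d^2y/3\le F_d(y)\le e^{-d^2y/4}$, which implies the claim. ∎

**Lemma 2.** Let $d\ge2$. No polynomial $U$ of degree at most $d$ satisfies $U(0)\le0$ and
$$\log(Ld^2y)-1\le U(y)\le\log\big(20W(1+Ld^2y)\big)+1\qquad(0<y\le1).$$

*Proof.* Suppose that $U$ does, and put $V=UF_d$. With $z=1+d^2y/4$, we have $U(y)\le1+\log(80WL)+\log z$ and $0\le F_d(y)\le1/z$. Therefore
$$V\le 1+\log(80WL)+1/e\le\Omega:=\log(320WL)\quad\text{on }[0,1].$$
Let $y_*=e^3/(Ld^2)$. On $[y_*,1]$ we have $U\ge2$, so $V\ge0$ there. Lemma 1 gives $F_d(y_*)\ge1/2$, so $V(y_*)\ge1$.

Since $V(0)\le0$, the minimum $-A\le0$ of $V$ on $[0,1]$ is attained in $[0,y_*]$. The degree of $V$ is less than $2d$, so (2) yields
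$$1+A\le4d^2y_*(\Omega+A)\le\frac{4e^3\Omega}{L}(1+A).$$
As $4e^3<81$, this contradicts (3). ∎

## IV. A Lower Bound for Every Tax Rule

The obstruction is as follows. Suppose that everybody follows one route. Its $W$ detours may each be expensive and still carry most of $\mu_c$ together. To prevent such a profile from being an equilibrium, the tax must give a large reward to a lone driver on some detour. Under other travel costs, that detour is the only usable one and should be taken rarely. The same reward then makes the MFE exploitable.

The TSO could try to offset the reward by penalties when several drivers take the detour. We show that large penalties create bad equilibria of their own.

### A. Reduction to one detour

Let $\mathrm{kl}(x\|r)$ denote the divergence between Bernoulli distributions.

**Lemma 3.** Let $D>0$, $g\in\mathbb R$, $r=e^g/(1+e^g)$ and $0\le x'\le x\le1$. If $\mathrm{kl}(x'\|r)\le\log(1+D)$, then
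$$(1-x)g\le\log\big(10(x+D)\big).$$

*Proof.* See Appendix A. ∎

**Lemma 4.** Let $\Delta_*$ be either $\Delta(\tau)$ or $\Delta^{\rm s}(\tau)$. Suppose that $\Delta_*$ and $\epsilon=\epsilon(\tau)$ are finite, and put $D=e^{\Delta_*}-1$. Then $D>0$, and there is a polynomial
$$S(x)=\sum_{k=0}^Ns_k\binom Nkx^k(1-x)^{N-k},\qquad |s_k|\le2\max|\tau|,$$
with the following properties.

- (a) $S(0)\le\log(D/W)$.
- (b) $S(x)\ge\log x-\epsilon$ for $x\in(0,1]$.
- (c) $S(x)\le\log(10(x+D))$ for $x\in[0,1]$.
- (d) If $\Delta_*=\Delta(\tau)$, then $s_k\le\log(10(k/N+D))$ for all $k$.

*Proof.* Fix $t$ and a route $\gamma_0$ with $W$ $t$-detours. For such a detour $\gamma$, suppose that $k$ of the other players use $\gamma$ and $N-1-k$ use $\gamma_0$. Let $g_\gamma(k)$ be a player's tax on $\gamma$ minus her tax on $\gamma_0$ in this situation.

Choose $\gamma$ to minimize $g_\gamma(0)$, write $g=g_\gamma$, and define
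$$G(x)=\sum_{k=0}^{N-1}g(k)\binom{N-1}kx^k(1-x)^{N-1-k},\qquad S(x)=(1-x)G(x).$$
Thus $G(x)$ is the expected tax difference when each other player uses $\gamma$ with probability $x$ and $\gamma_0$ otherwise. The coefficients of $S$ are $s_k=(1-k/N)g(k)$ for $k<N$, and $s_N=0$.

(a). Give cost $-g(0)$ to the arcs leaving $\gamma_0$ at time $t$, a large cost $H$ to the arcs leaving it at other times, and zero cost to all remaining arcs. Let all players use $\gamma_0$. No $t$-detour is profitable, by the choice of $\gamma$. No other route is profitable when $H$ is large. This is a symmetric equilibrium, so
$$\Delta_*\ge-\log\mu_c(\gamma_0)=\log Z_c\ge\log\big(1+We^{g(0)}\big).$$
Since $S(0)=g(0)$, we obtain $D>0$ and (a).

For the other parts, we use the following costs $c^{a,H}$. The arc on which $\gamma$ leaves $\gamma_0$ costs $a$, the other arcs of $\gamma\cup\gamma_0$ cost zero, and all remaining arcs cost $H$. The union $\gamma\cup\gamma_0$ contains only these two routes.

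For large $H$, an equilibrium of the game restricted to these two routes is an equilibrium of the full game. Moreover $Z_c\ge1+e^{-a}$. Hence, if such an equilibrium is counted by $\Delta_*$ and has mean flow $x'$ on $\gamma$, then
$$\mathrm{kl}\Big(x'\,\Big\|\,\frac{e^{-a}}{1+e^{-a}}\Big)\le\Delta_*. \tag{4}$$

(b). The case $x=1$ is immediate. For $x\in(0,1)$, take $a=\log((1-x)/x)$ and let $H\to\infty$. Then $\mu_c$ tends to the mixture with weights $x$ on $\gamma$ and $1-x$ on $\gamma_0$. The other routes contribute $O(He^{-H})$ to expected costs. The gain from deviating to $\gamma$ therefore tends to $-(1-x)(a+G(x))$. This is at most $\epsilon$, so
$$S(x)\ge(1-x)\log\frac x{1-x}-\epsilon\ge\log x-\epsilon.$$

(c). Take $a=-G(x)$. If all players use $\gamma$ with probability $x$, they are indifferent between the two routes. This is a symmetric equilibrium. Apply (4) and Lemma 3 with $x'=x$.

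(d). The case $k=N$ is immediate. For $k<N$, take $a=-g(k)$, and let $j\le k$ be the least index with $g(j)\ge g(k)$. Put $j$ players on $\gamma$ and the rest on $\gamma_0$.

A player on $\gamma_0$ does not gain by switching, because $a+g(j)\ge0$. A player on $\gamma$, if there is one, does not gain because $a+g(j-1)<0$. Apply (4) and Lemma 3 with $x'=j/N$ and $x=k/N$. ∎

### B. Main result

**Theorem 1.** In the model of Section II, every anonymous, cost-oblivious tax rule $\tau$ satisfies
$$\epsilon(\tau)+\Delta(\tau)\ge\log\Big(1+\frac W{LN}\Big), \tag{5}$$
$$\epsilon(\tau)+\Delta^{\rm s}(\tau)\ge\log\Big(1+\frac W{LN^2}\Big). \tag{6}$$
If $|\tau|\le B$ for some $B\ge2$, then also
$$\epsilon(\tau)+\Delta^{\rm s}(\tau)\ge\log\Big(1+\frac W{12LN\lceil\log_2(2B)\rceil}\Big). \tag{7}$$

*Proof.* Each claim has the form $\epsilon+\Delta_*\ge\log(1+W/(LX))$ with $X\ge1$. Suppose that it fails. In the notation of Lemma 4,
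$$e^\epsilon D\le e^{\epsilon+\Delta_*}-1<\frac W{LX},\qquad e^\epsilon\le2W.$$
Put $U=S+\epsilon+\log(LX)$. Parts (a)–(c) of Lemma 4 give
$$U(0)<0,\qquad\log(LXx)\le U(x)\le\log\big(20W(1+LXx)\big)\quad(0<x\le1). \tag{8}$$

*Proof of (5).* Here $X=N$. The Bernstein coefficients of $U$ are $u_k=s_k+\epsilon+\log(LN)$, and $u_0<0$. For $k\ge1$, Lemma 4(d) and (3) give
$$u_k\le\log\big(20W(1+Lk)\big)\le k\log(40WL)\le kL/81.$$
Hence $U(x)\le LNx/81$. At $x=e/(LN)$ this is less than one, whereas (8) gives $U(x)\ge1$.

*Proof of (6).* Here $X=N^2$, and (8) contradicts Lemma 2 with $d=N$.

*Proof of (7).* Let $d=\lceil\log_2(2B)\rceil\ge2$, so that $X=12Nd$. If $d>N$, the claim follows from (6). Otherwise put $\rho=d/(12N)\le1$.

For $j\ge1$, the coefficient of $x^j$ in $U$ is
$$a_j=\binom Nj\sum_{i=0}^j(-1)^{j-i}\binom jis_i,\qquad\text{so}\qquad|a_j|\le2B\Big(\frac{2eN}{j}\Big)^j.$$
It follows that $\sum_{j>d}|a_j|\rho^j\le2B\sum_{j>d}2^{-j}\le1$. Truncate the polynomial $y\mapsto U(\rho y)$ at degree $d$. This preserves its value at zero and changes it by at most one on $[0,1]$. Since $X\rho=d^2$, the truncated polynomial contradicts Lemma 2. ∎

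**Remark 1.** Personalized taxes do not remove the obstruction. Suppose that each player has her own cost-oblivious rule, with no symmetry assumed, and that no player can gain more than $\epsilon$ against $\mu_c$ for any $c$. Then, for some $c$, there is a strict equilibrium in which all players take one route $\gamma_0$ with
$$\mu_c(\gamma_0)\le25N^4(1+\epsilon)e^\epsilon/W.$$
For bounded $\epsilon$ and $N^4=o(W)$, its total variation distance from $\mu_c$ tends to one. The proof is in Appendix B.

## V. Tax Rules That Approach the Bound

Both constructions in this section use the function
$$Y(\delta)=\min\big\{1+(M-1)\delta,\ (1+mW\delta)^T\big\}.$$

**Lemma 5.** Every flow $k$ of value $\kappa>0$ satisfies
$$\sum_\gamma\prod_{\ell\in\gamma}\frac{k_\ell+1}{k_{\ell^-}+1}\le Y\Big(\frac1{\kappa+1}\Big).$$

*Proof.* See Appendix C. ∎

We also use that, by Jensen's inequality, every positive function $u$ on routes satisfies
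$$\sum_\gamma\mu_c(\gamma)\big(c(\gamma)+\log u(\gamma)\big)\le-\log Z_c+\log\sum_\gamma u(\gamma). \tag{9}$$

### A. Trading one error for the other

For a player on route $\gamma$, with counts that include her, put
$$w=\prod_{\ell\in\gamma}\frac{K_\ell}{K_{\ell^-}},\qquad\tilde w=\prod_{\ell\in\gamma}\frac{K_\ell}{K_{\ell^-}+d_{\ell^-}-1}.$$
The factors of $\tilde w$ are Laplace's add-one estimates of the other players' turning probabilities. For $\theta\in[0,1]$, define
$$\tau_\theta=\log\big(\theta w+(1-\theta)\tilde w\big).$$
At $\theta=1$ this is the log-population tax.

**Theorem 2.** For $\theta\in[0,1]$, with $\log(1/0)=\infty$,
$$\epsilon(\tau_\theta)\le\log\frac1\theta+\frac mN,\qquad\Delta(\tau_\theta)\le\log\big(1-\theta+\theta Y(1/N)\big)+(1-\theta)\frac mN.$$
In particular, $\epsilon(\tau_1)\le m/N$ and $\Delta(\tau_0)\le m/N$.

*Proof.* Let the other players use $\mu_c$, with flow $p$ and policy $q$. Suppose that the remaining player uses an arc $\ell$ with tail $v$. Then $K_v-1$ is binomial with parameters $(N-1,p_v)$. Given $K_v$, the count $K_\ell-1$ is binomial with parameters $(K_v-1,q_\ell)$.

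The identity $\mathbb E[1/(1+\mathrm{Bin}(k-1,x))]=(1-(1-x)^k)/(kx)$ gives
$$\mathbb E\frac{K_v}{K_\ell}\le\frac1{q_\ell},\qquad\mathbb E\frac{K_\ell}{K_v}\le q_\ell+\mathbb E\frac1{K_v}\le q_\ell\Big(1+\frac1{Np_\ell}\Big).$$
By Jensen's inequality,
$$\log q_\ell\le\mathbb E\log\frac{K_\ell}{K_v}\le\log q_\ell+\frac1{Np_\ell}.$$
Under $\tau_1$, every route therefore costs at least $c(\gamma)+\log\mu_c(\gamma)=-\log Z_c$, while $\mu_c$ costs at most $-\log Z_c+m/N$. Since $\tau_1+\log\theta\le\tau_\theta\le\tau_1$, the first bound follows.

For the second bound, fix the other players' routes and vary $\gamma$. Then $\sum_\gamma\tilde w=1$, because the factors of $\tilde w$ form a policy. Lemma 5, applied to the other players' flow, gives $\sum_\gamma w\le Y(1/N)$. Each player can deviate to $\mu_c$, so by (9) her equilibrium cost is at most
$$-\log Z_c+\log\big(1-\theta+\theta Y(1/N)\big).$$

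On the other hand, $\tau_\theta\ge\log w-(1-\theta)\log(w/\tilde w)$ by concavity. The realized average cost is thus at least
$$\Phi_c(K/N)-\frac{1-\theta}N\sum_vK_v\log\Big(1+\frac{d_v-1}{K_v}\Big)\ge\Phi_c(K/N)-(1-\theta)\frac mN,$$
where the sum runs over occupied nonterminal nodes. Take expectations, use the convexity of $\Phi_c$, and apply (1). ∎

### B. The Fejér tax

The function
$$h(x)=\int_0^x\frac{1-F_N(s)}s\,ds$$
is a polynomial of degree $N-1$. Let $f(0),\dots,f(N-1)$ be its Bernstein coefficients, so that $h(x)=\mathbb Ef(\mathrm{Bin}(N-1,x))$. Define
$$\tau_{\rm F}=\sum_{\ell\in\gamma_n}\big(f(K_\ell-1)-f(K_{\ell^-}-1)\big).$$
This rule uses the same local counts as the log-population tax.

**Theorem 3.** The Fejér tax satisfies
$$\epsilon(\tau_{\rm F})\le\frac{4m}{N^2},\qquad\Delta^{\rm s}(\tau_{\rm F})\le\log Y\Big(\frac4{N^2}\Big).$$

*Proof.* Put $\delta=4/N^2$. Lemma 1 gives $1/(s+\delta)\le h'(s)\le1/s$ on $(0,1]$. If the other players use a common strategy with flow $p$, the expected tax on $\ell$ is $h(p_\ell)-h(p_{\ell^-})$. Integrating the bounds on $h'$, we obtain
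$$\log\frac{p_\ell}{p_{\ell^-}}\le h(p_\ell)-h(p_{\ell^-})\le\log\frac{p_\ell+\delta}{p_{\ell^-}+\delta}, \tag{10}$$
where the left inequality is used only when $p_\ell>0$.

Suppose that the common strategy is $\mu_c$. By (10), every route costs at least $-\log Z_c$. The outer terms of (10) differ by at most $\delta/p_\ell$, so $\mu_c$ costs at most $-\log Z_c+m\delta$. This proves the first bound.

Now suppose that the common strategy is an equilibrium. By the left inequality in (10), its cost is at least $\Phi_c(p)$. By the right inequality, (9), and Lemma 5 with $k=p/\delta$, deviating to $\mu_c$ costs at most $-\log Z_c+\log Y(\delta)$. The second bound follows from (1). ∎

### C. Optimal total error

Let $\eta_N=\inf_\tau(\epsilon+\Delta)$ and $\eta^{\rm s}_N=\inf_\tau(\epsilon+\Delta^{\rm s})$, with infima over the rules of Definition 2.

**Theorem 4.** In the model of Section II,
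$$\log\Big(1+\frac W{LN}\Big)\le\eta_N\le\log Y\Big(\frac1N\Big)+\frac mN\le\frac{2mTW}N,$$
$$\log\Big(1+\frac W{LN^2}\Big)\le\eta^{\rm s}_N\le\log Y\Big(\frac4{N^2}\Big)+\frac{4m}{N^2}\le\frac{8mTW}{N^2}.$$

*Proof.* Combine Theorem 1, Theorem 2 with $\theta=1$, and Theorem 3, and use $\log Y(\delta)\le mTW\delta$. ∎

A total error of at most $\eta\le1$ thus requires $N\ge W/(2L\eta)$ under every rule, and $N\ge2mTW/\eta$ suffices under the log-population tax. For symmetric equilibria, $N^2\ge W/(2L\eta)$ is necessary and $N^2\ge8mTW/\eta$ is sufficient.

The improvement for symmetric equilibria needs very large payments. By (7), on a fixed graph and horizon, any sequence of rules with $\epsilon+\Delta^{\rm s}=O(N^{-2})$ has $\max|\tau|\ge e^{\Omega(N)}$.

## VI. Numerical Illustration

Consider four intersections $o,1,2,3$. The origin has links to $1$, $2$ and $3$. Intersection $1$ has only a loop. Each of $2$ and $3$ has links to both $2$ and $3$. Then $W=2^T$, $M=W+1$ and $m=5T-2$.

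On this graph our bounds determine the trade-off between the two errors. Let $5T\le N\le2^T$ and $\Lambda=\log(2^T/N)$. Every rule has $\epsilon+\Delta\ge\Lambda-\log T-O(1)$. Conversely, for each $b\in[0,\Lambda]$, the rule $\tau_\theta$ with $\theta=e^{-b}$ has
$$\epsilon\le b+1,\qquad\Delta\le\Lambda-b+2.$$
If $N=\lceil2^{\lambda T}\rceil$ with $\lambda>0$ fixed, Theorem 4 gives the exact optimal errors per time step:
$$\lim_{T\to\infty}\frac{\eta_N}T=(1-\lambda)_+\log2,\qquad\lim_{T\to\infty}\frac{\eta_N^{\rm s}}T=(1-2\lambda)_+\log2.$$
The table evaluates Theorem 4 at $T=70$, the horizon used in [1].

| $N$ | $\eta_N$ lies in | $\eta_N^{\rm s}$ lies in |
|---|---|---|
| $10^3$ | $[32.9,\ 42.0]$ | $[25.9,\ 36.1]$ |
| $10^6$ | $[25.9,\ 34.8]$ | $[12.1,\ 22.3]$ |
| $10^9$ | $[19.0,\ 27.8]$ | $[0.17,\ 8.5]$ |
| $10^{12}$ | $[12.1,\ 20.9]$ | $[0,\ 0.005]$ |

Next, take a $10\times10$ grid with $T=70$ and waiting allowed, without obstacles and with the origin in a corner. Let $\gamma_0$ wait at the origin throughout. Every other cell offers at least three moves that avoid the origin, so $W\ge2\cdot3^{69}>10^{33}$. Even with $10^9$ drivers, every rule has $\epsilon+\Delta>46$ and $\epsilon+\Delta^{\rm s}>25$.

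## VII. Conclusion and Future Work

For anonymous, cost-oblivious taxes and a common origin, the detour number determines, up to a polynomial factor, how many drivers are needed for the linearly solvable prediction to hold in both directions. No such rule improves on the log-population tax by more than that factor when all equilibria count. When only symmetric equilibria count, the population can be reduced to the square root of the detour number and no further.

A factor of order $mTL$ separates our bounds on general graphs, and we have not shown that (7) is tight in $B$. Our lower bounds also close links by giving them large costs. It remains to determine how much a TSO gains from knowing the travel costs approximately, and what changes under closed-loop strategies.

## Appendix

### A. Proof of Lemma 3

Put $y=x+D$. Suppose first that $y\ge1/4$. Binary entropy is at most $\log2$, so
$$\mathrm{kl}(x'\|r)\ge(1-x')\log(1+e^g)-\log2\ge(1-x)g-\log2.$$
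Hence $(1-x)g\le\log(2+2D)\le\log(10y)$.

Now suppose that $y<1/4$. Relative entropy dominates squared Hellinger distance, so $(\sqrt r-\sqrt{x'})^2\le\log(1+D)\le D$. Thus $r\le2y<1/2$ and $e^g=r/(1-r)\le4y$. It follows that
$$(1-x)g\le(1-x)\log(4y)\le\log(4y)+y\log\frac1{4y}\le\log(4y)+\frac1{4e}\le\log(10y).$$
∎

### B. Proof of Remark 1

Fix $\gamma_0$ and $t$ as in Lemma 4. For any player and any $t$-detour $\gamma$, let $G(x)$ be her expected tax difference as before, and put $S=(1-x)G$. This is still a polynomial of degree at most $N$.

The proof of Lemma 4(b) does not use anonymity, so $S(x)\ge\log x-\epsilon$. Considering the deviation to $\gamma_0$ in the same limit gives
$$x\Big(\log\frac{1-x}x+G(x)\Big)\le\epsilon.$$
Together, these inequalities imply $|xS(x)|\le1+\epsilon$ on $[0,1]$.

Apply (2) to $xS(x)$, which vanishes at zero, to obtain $|S|\le2(N+1)^2(1+\epsilon)$. A second application gives
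$$|S'|\le4N^2(N+1)^2(1+\epsilon)\le9N^4(1+\epsilon).$$
Comparing $S(0)$ with the value at $x=1/(9N^4(1+\epsilon))$, and using $9e<25$, we find
$$G(0)=S(0)>-A,\qquad A:=\epsilon+\log\big(25N^4(1+\epsilon)\big).$$

Use the costs from the proof of Lemma 4(a), with $A$ in place of $-g(0)$. For large $H$, the profile in which everybody takes $\gamma_0$ is a strict equilibrium, and $\mu_c(\gamma_0)\le e^A/W$. ∎

### C. Proof of Lemma 5

Let $q$ be the policy induced by $k$. For a path $\sigma$, put
$$w(\sigma)=\prod_{\ell\in\sigma}\frac{k_\ell+1}{k_{\ell^-}+1},\qquad q(\sigma)=\prod_{\ell\in\sigma}q_\ell.$$
We claim that, if $\sigma$ starts at $u$, then
$$(k_u+1)w(\sigma)\le k_uq(\sigma)+1. \tag{11}$$
This holds for the empty path. Let $\sigma$ consist of an arc $\ell$ from $u$ to $v$ followed by a path $\sigma'$. By induction,
$$(k_u+1)w(\sigma)\le\frac{k_\ell+1}{k_v+1}\big(k_vq(\sigma')+1\big)\le k_\ell\, q(\sigma')+1=k_uq(\sigma)+1.$$
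Both sides of the second inequality are affine in $q(\sigma')\in[0,1]$. It holds at $0$ because $k_\ell\le k_v$, and with equality at $1$. This proves (11).

Summing (11) over all routes gives $\sum_\gamma w(\gamma)\le(\kappa+M)/(\kappa+1)$, which is the first bound in $Y$.

For the second bound, decompose $k$ into at most $m$ weighted routes. One of them, $\gamma_0$, has weight at least $\kappa/m$. Hence $k_u+1\ge(\kappa+1)/m$ at each of its nodes.

Call a path a *segment* if it starts at a nonterminal node of $\gamma_0$ and stops at its next visit to $\gamma_0$, or at time $T$ if there is none. At most $W+1$ segments start at a given node $u$. Indeed, one is an arc of $\gamma_0$, and the others extend along $\gamma_0$ to distinct detours leaving at $u$. Their probabilities $q(\sigma)$ sum to one, so by (11) their total weight is at most
$$\frac{k_u+W+1}{k_u+1}\le1+\frac{mW}{\kappa+1}.$$
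Every route splits uniquely into at most $T$ segments. Backward induction along $\gamma_0$ gives $\sum_\gamma w(\gamma)\le(1+mW/(\kappa+1))^T$. ∎
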